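# Front-door Towers: The Worst-case Length of an Identification Formula Is $\Theta(3^{n/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door reducibility (FDR), introduced by Mao and Little, replaces the output of the ID algorithm by a three-factor formula when a graph can be merged into front-door super-nodes. We determine how far any such simplification can go. Substituting the front-door graph repeatedly into its own super-effect node gives a *front-door tower* on $n=2d+2$ nodes. In this graph the effect of one binary variable on another is identifiable, but its shortest formula in sums, products and quotients contains exactly $2\cdot3^d$ marginal probabilities. Even additive error $0.49$ requires $\Omega(3^d)$ of them. Conversely, every identifiable effect on $n$ nodes has a formula with at most $2.37\cdot3^{n/2}$ marginals. Adding one arc to an FDR graph can raise the shortest length from at most five to this worst-case order. Our results also show that the worst-case condition number of causal identification is $\Theta(3^{n/2})$, improving the known stretched-exponential lower bound.

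## 1 Introduction

The front-door adjustment of Pearl (1995) expresses a causal effect through three observational factors. Mao and Little (2025) apply it to a larger acyclic directed mixed graph (ADMG) by omitting some variables and merging others into a super-cause $\boldsymbol X^*$, a super-effect $\boldsymbol Y^*$ and a super-mediator $\boldsymbol M^*$. Under their FDR criterion (Definition 5),

$$
p(\boldsymbol y^*\mid do(\boldsymbol x^*))=\sum_{\boldsymbol m^*,\boldsymbol x'^*}p(\boldsymbol m^*\mid\boldsymbol x^*)\,p(\boldsymbol y^*\mid\boldsymbol x'^*,\boldsymbol m^*)\,p(\boldsymbol x'^*).\tag{1}
$$

Counting a conditional as a quotient of two marginals, eq. (1) contains five marginals, however large the graph. One may hope that better reductions would give every identifiable effect a short formula.

The obstacle appears when the effect of interest lies *inside* a super-node. Take the front-door graph $W\to M\to\boldsymbol Y^*$, $W\leftrightarrow\boldsymbol Y^*$, and let $\boldsymbol Y^*$ consist of an arc $X\to Y$, entered by $M$ at $X$. This is the napkin graph (Pearl and Mackenzie, 2018), where

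$$
p(y\mid do(x))=\frac{\sum_w p(w)\,p(w,m,x,y)/p(w,m)}{\sum_w p(w)\,p(w,m,x)/p(w,m)}.\tag{2}
$$

Each of the two marginals in $p(x,y)/p(x)$ has become three. Enclosing the whole graph in another front door triples the count again. We prove that none of these triplings can be avoided, and that no family of ADMGs has faster growth.

Earlier work has mainly sought sufficient conditions for short formulas. Tikka and Karvanen (2017, 2018) simplify and prune the expressions of the ID algorithm (Tian and Pearl, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Wu and Robeva (2026) weaken the front-door criterion, and Freni et al. (2026) characterize exactly when the front-door formula is valid. These results do not bound from below the length of an arbitrary formula. The closest work concerns numerical stability. Schulman and Srivastava (2016) introduced the condition number of causal identification and, for every $\alpha<1/2$, constructed $n$-node graphs where it is $\Omega(\exp(n^\alpha))$. Gordon et al. (2021) gave an upper bound that grows as $\exp(O(c\log c))$ in the size $c$ of the largest C-component. We take the use of entrywise relative perturbations from these two papers, whose bounds are the best we know of.

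Our contribution is to determine the worst case for both length and conditioning. We compute exactly how close two observational distributions of a tower can be when their effects are prescribed (Theorem 1). This gives the exact formula length, and a lower bound for approximate formulas (Theorem 2). The exact bound persists when hidden variables have only two children, and it equals the condition number (Theorem 3). We then prove a matching upper bound for all ADMGs, which also reduces the dependence on $c$ to $3^{c/2}$ (Theorem 4).

## 2 Preliminaries

Capital letters denote variables, lower-case letters their values, and bold letters sets. For an ADMG $\mathcal G$ on $\boldsymbol V$, we write $n=|\boldsymbol V|$ and denote an induced subgraph by $\mathcal G[\boldsymbol S]$. The ancestor set $\mathrm{An}_{\mathcal G}(\boldsymbol S)$ includes $\boldsymbol S$. The graph $\mathcal G_{\overline{\boldsymbol S}}$ omits the arcs with an arrowhead in $\boldsymbol S$, and $\mathcal G_{\underline{\boldsymbol S}}$ omits the directed arcs out of $\boldsymbol S$. A C-component is a connected component of the bidirected part of a graph.

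In a *model* of $\mathcal G$, each node is a function of its parents and of some mutually independent hidden variables. Any two nodes that read the same hidden variable must be joined by a bidirected arc. Observed state spaces are finite, and the observational distribution $p$ is strictly positive. Identifiability has its usual nonparametric meaning.

**Definition 1 (Formula and length).** A formula is an expression tree whose indices range over finite sets. Its leaves are of two kinds:

- *marginals* $p(\boldsymbol a)$, for any $\boldsymbol A\subseteq\boldsymbol V$, whose arguments are indices or fixed states;
- *tables*, which are arbitrary nonnegative functions of the indices that do not depend on $p$.

Its operations are $F+G$, $FG$, $F/G$ for strictly positive $G$, and summation over an index. Its *length* is the number of marginal leaves, counted with repetition.

This class contains eqs. (1) and (2) and all written-out ID expressions. Primed copies of variables, constants and equality indicators are free, and a formula may be tailored to the state spaces. An index that does not affect the answer, such as $m$ in eq. (2), can be set to a fixed state. Subtraction is excluded, and Proposition 3 shows why it has to be.

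**Definition 2 (Distance and condition number).** For positive distributions let

$$
\Delta(p,p')=\max_{\boldsymbol v}\left|\log\frac{p'(\boldsymbol v)}{p(\boldsymbol v)}\right|.
$$

The *condition number* of an identifiable probability $\psi(p)=p(\boldsymbol y\mid do(\boldsymbol x))$ is

$$
\sup_p\ \limsup_{p'\to p}\ \frac{|\log\psi(p')-\log\psi(p)|}{\Delta(p,p')},
$$

where both $p$ and $p'$ come from models of $\mathcal G$.

Since the perturbation stays inside the model, this number does not depend on how $\psi$ is represented.

## 3 Front-door towers

### 3.1 The tower and its formula

**Definition 3 (Front-door tower).** The graph $\mathcal T_0$ is $X\to Y$. Given $\mathcal T_d$ with node set $\boldsymbol V_d$, the graph $\mathcal T_{d+1}$ adds two nodes $W_{d+1},M_{d+1}$ and the following arcs:

- $W_{d+1}\to M_{d+1}$;
- $M_{d+1}\to V$ for every $V\in\boldsymbol V_d\setminus\{Y\}$;
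- $W_{d+1}\leftrightarrow V$ for every $V\in\boldsymbol V_d$.

Each $W_i$ has five states, and all other nodes are binary. Throughout this section, $\psi=p(Y=1\mid do(X=1))$.

Thus $\mathcal T_d$ has $2d+2$ nodes, $X$ is the only parent of $Y$, and $\mathcal T_1$ is the napkin graph.

Every level is a front-door reduction: the triple $(\{W_{d+1}\},\boldsymbol V_d,\{M_{d+1}\})$ satisfies the FDR criterion in $\mathcal T_{d+1}$. Indeed, $M_{d+1}$ is the only child of $W_{d+1}$, every other path between them has a collider, and the only arc into $M_{d+1}$ comes from $W_{d+1}$.

**Proposition 1 (Identification in a tower).** In $\mathcal T_d$, both $p(y\mid do(x))$ and the odds $\psi/(1-\psi)$ have formulas of length $2\cdot3^d$.

*Proof.* For $d=0$, use $p(x,y)/p(x)$ and $p(1,1)/p(1,0)$. In $\mathcal T_{d+1}$, write $W,M$ for the new nodes. The node $M$ has the single parent $W$ and no bidirected arc. Hence, for $\boldsymbol A\subseteq\boldsymbol V_d$,

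$$
p(\boldsymbol a\mid do(m))=\sum_w\frac{p(w)\,p(w,m,\boldsymbol a)}{p(w,m)}.\tag{3}
$$

Setting $M=m$ and discarding $W$ leaves a positive model of $\mathcal T_d$. Its effect of $X$ on $Y$ is unchanged, because $X$ is the only parent of $Y$. Substituting eq. (3) for each marginal in the formulas for $\mathcal T_d$ triples their length. ∎

### 3.2 Optimality of the formula

To exclude all shorter formulas, we use a standard fact of error analysis: without subtraction, relative errors at most add (see Higham, 2002).

**Lemma 1 (Short formulas are stable).** If $F$ has length $\ell$, then $F(p')\le e^{\ell\Delta(p,p')}F(p)$ for all positive $p,p'$ and all values of the free indices.

*Proof.* Induct on $F$, proving the inequality for both orders of $p$ and $p'$. It holds for marginals with $\ell=1$ and for tables with $\ell=0$. For a product or quotient, the two exponents add. For a sum of nonnegative terms, the largest exponent among the terms suffices. ∎

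We therefore need two models with very close observational distributions and different effects. A *bit model* is a model whose hidden variables are finitely many independent bits.

**Definition 4 ($\lambda$-pair).** Let $\lambda>0$. A $\lambda$-pair for $\mathcal T_d$ consists of the structural functions of a bit model, a *sign* $s(\boldsymbol v)\in\{-1,0,1\}$ for each joint state, and a sequence of pairs $(P,P')$ of product laws on the bits. Along the sequence, we require:

- **P1:** The observational distributions are positive, and $p'(\boldsymbol v)/p(\boldsymbol v)\to\lambda^{s(\boldsymbol v)}$ for every $\boldsymbol v$.
- **P2:** Each bit not read by $Y$ equals $1$ with probability tending to zero under both laws. When all such bits are $0$, the resulting joint state has sign $0$.

The next lemma is the main construction. It says that one more front door hides two thirds of the visible difference between the models.

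**Lemma 2 (Cube-root lifting).** Every $\lambda^3$-pair for $\mathcal T_d$ yields a $\lambda$-pair for $\mathcal T_{d+1}$ with the same two values of $\psi$.

*Proof.* See Appendix B.1. ∎

The idea can be read from eq. (3). An inner state whose probability must change by $\lambda^{3\sigma}$, with $\sigma=\pm1$, is associated with a rare value $w$. We arrange that $p(w)$ and $p(w,m,\boldsymbol a)$ change by $\lambda^\sigma$, while $p(w,m)$ changes by $\lambda^{-\sigma}$. These changes are compatible because the three events are nested, each much rarer than the one containing it. Since $Y$ cannot read $M$, this must be done for both values of $m$ at once. That takes four rare states of $W$ and one common state.

**Theorem 1 (Exact observational distance between two effects).** Let $0<u<u'<1$ and $\operatorname{logit}u=\log\frac u{1-u}$. Over all pairs of models of $\mathcal T_d$ with $\psi(p)=u$ and $\psi(p')=u'$,

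$$
\inf\Delta(p,p')=\frac{\operatorname{logit}u'-\operatorname{logit}u}{2\cdot3^d}.\tag{4}
$$

*Proof.* Lemma 1, applied to the odds formula of Proposition 1, gives the inequality $\ge$.

For the converse, define $\Lambda>1$ by $\Lambda^2=\frac{u'(1-u)}{u(1-u')}$. In $\mathcal T_0$, let $X=b_1$, and let $Y=b_2$ if $X=1$ and $Y=b_3$ otherwise. Give $(b_1,b_2,b_3)$ the success probabilities

$$
(a,\ u,\ \tfrac12)\ \text{ under }P,\qquad(a\Lambda u/u',\ u',\ \tfrac12)\ \text{ under }P',
$$

and let $a\to0$. The ratio $p'/p$ is $\Lambda$ at $(x,y)=(1,1)$, is $\Lambda^{-1}$ at $(1,0)$, and tends to $1$ when $x=0$. This is a $\Lambda$-pair with sign $s(x,y)=x(2y-1)$ and effects $u,u'$.

Applying Lemma 2 $d$ times gives models of $\mathcal T_d$ with the same effects and $\limsup\Delta(p,p')\le3^{-d}\log\Lambda$. This is the right side of eq. (4). ∎

**Theorem 2 (Length of exact and approximate formulas).** Let $F$ be a formula of length $\ell$.

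1. If there is a constant $K\ge1$ such that $\psi/K\le F\le K\psi$ in every model of $\mathcal T_d$, then $\ell\ge2\cdot3^d$. In particular, the shortest formula for $\psi$ has length exactly $2\cdot3^d$.
2. If $0<\delta<\frac12$ and $|F-\psi|\le\frac12-\delta$ in every model of $\mathcal T_d$, then
$$
\ell\ge\frac{2\delta}{\log(2/\delta)}\,3^d.
$$

*Proof.* For part 1, Lemma 1 and Theorem 1 give

$$
\log\frac{u'}{K^2u}\le\frac{\ell}{2\cdot3^d}\,(\operatorname{logit}u'-\operatorname{logit}u).
$$

Put $u'=tu$ with $t>1$ and let $u\to0$. Then $\log t-2\log K\le\frac{\ell}{2\cdot3^d}\log t$. Letting $t\to\infty$ proves the bound, and Proposition 1 attains it.

For part 2, take $u=\delta/2$ and $u'=1-\delta/2$. Then $F(p)\le(1-\delta)/2$ and $F(p')\ge(1+\delta)/2$. Lemma 1 and Theorem 1 now give

$$
2\delta\le\log\frac{1+\delta}{1-\delta}\le\frac{\ell}{3^d}\log\frac2\delta.\qquad∎
$$

For example, the six marginals of eq. (2) are optimal, and the tower on 30 nodes needs 9,565,938 marginals. By part 2, formulas of length $o(3^d)$ have, in the limit, no better worst-case error than the constant $1/2$.

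The models of Lemma 2 let many nodes read one hidden variable. Semi-Markovian models are often required to have at most two children per hidden variable. The exact bound survives this restriction.

**Theorem 3 (Pairwise confounding and condition number).** Part 1 of Theorem 2 holds even if $F$ is only required to be accurate in models where each hidden variable has at most two children. The condition number of $\psi$ in $\mathcal T_d$ is exactly $2\cdot3^d$, with or without this restriction.

*Proof.* See Appendix B.2. ∎

### 3.3 Examples at the boundary of FDR

The exponential length arises one arc away from an FDR graph. It also arises within FDR graphs, when the super-cause is larger than the original cause.

**Corollary 1 (One arc, or one merged node).**

1. Replace $X\to Y$ in $\mathcal T_d$ by $X\to N\to Y$, where $N$ is a new binary node. Then $(\{X\},\{Y\},\{N\})$ satisfies the FDR criterion, so $p(y\mid do(x))$ has a formula of length five. If the arc $X\to Y$ is added back, the effect remains identifiable, and its shortest formula has length $2\cdot3^d$.
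2. Append $Y\to N\to Y'$ to $\mathcal T_d$, with $N,Y'$ binary. The graph is front-door reducible relative to $(X,Y')$, with triple $(\{X,Y\},\{Y'\},\{N\})$. The effect $p(y'\mid do(x))$ of the original cause is identifiable, but every formula for it has length at least $2\cdot3^d$.

*Proof.* In part 1, FDR1 holds because $N$ is the only parent of $Y$. In the graph for FDR2, every path from $N$ to $X$ has the collider $Y$. In the graph for FDR3, the arc $X\to N$ is disconnected from the rest.

Once $X\to Y$ is restored, marginalizing $N$ gives a model of $\mathcal T_d$, so Proposition 1 applies. For the lower bound, extend the models of Theorem 1 by an independent fair coin $N$. This changes neither $\Delta$ nor the effects.

In part 2, FDR1 is immediate. In the graph for FDR2, the arc $N\to Y'$ is disconnected from the rest, and in the graph for FDR3, the node $Y'$ is isolated. The effect equals $\sum_yp(y'\mid y)\,p(y\mid do(x))$.

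For the lower bound, extend both models of Theorem 1 by letting $N$ and $Y'$ copy their parents with error probability $\eta$. This preserves $\Delta$, and the effects on $Y'$ tend to $u,u'$ as $\eta\to0$. The proof of Theorem 2 then applies. ∎

## 4 An identification algorithm of optimal worst-case length

We now show that towers are the worst case up to a constant factor. Algorithm 1 is the procedure of Tian and Pearl, with a choice between two equal expressions at line 7. The new part is the analysis of its output length. We write $Q[\boldsymbol S]=p(\boldsymbol s\mid do(\boldsymbol v\setminus\boldsymbol s))$ and use the published facts ID1–ID3 stated in Appendix A.

> **Algorithm 1.** Identification with the shorter factorization
>
> **Input:** An ADMG $\mathcal G$ and disjoint sets $\boldsymbol X,\boldsymbol Y$.
> **Output:** A formula for $p(\boldsymbol y\mid do(\boldsymbol x))$, or FAIL.
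>
> 1. Let $\boldsymbol D=\mathrm{An}_{\mathcal G[\boldsymbol V\setminus\boldsymbol X]}(\boldsymbol Y)$.
> 2. For each C-component $\boldsymbol C$ of $\mathcal G[\boldsymbol D]$, run lines 3–8.
> 3. Set $\boldsymbol S=\boldsymbol V$ and $F_{\boldsymbol C}=p(\boldsymbol v)$.
> 4. Set $\boldsymbol A=\mathrm{An}_{\mathcal G[\boldsymbol S]}(\boldsymbol C)$, and sum $F_{\boldsymbol C}$ over $\boldsymbol S\setminus\boldsymbol A$.
> 5. Let $\boldsymbol S'$ be the C-component of $\mathcal G[\boldsymbol A]$ containing $\boldsymbol C$.
> 6. If $\boldsymbol S'=\boldsymbol S\ne\boldsymbol C$, return FAIL.
> 7. Set $\boldsymbol S=\boldsymbol S'$, and replace $F_{\boldsymbol C}$ by the shorter expression for $Q[\boldsymbol S]$ in eq. (6).
> 8. If $\boldsymbol S\ne\boldsymbol C$, go to line 4.
> 9. Return $\sum_{\boldsymbol d\setminus\boldsymbol y}\prod_{\boldsymbol C}F_{\boldsymbol C}$.

On $\mathcal T_d$, the only component to process is $\boldsymbol C=\{Y\}$. The first round removes $M_d$ and triples the length. The next sums out $W_d$ at no cost, removes $M_{d-1}$, and triples the length again. The last round removes $X$ and doubles the length. The output therefore has the optimal length $2\cdot3^d$.

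**Theorem 4 (Upper bound for all ADMGs).** For every identifiable effect, Algorithm 1 returns a correct formula of length at most $2.37\cdot3^{n/2}$. If every C-component of $\mathcal G$ has at most $c$ nodes, there is also a formula of length at most $5n\cdot3^{c/2}$.

*Proof.* Correctness follows from ID1–ID3, and ID3 excludes failure at line 6.

Fix $\boldsymbol C$, and let

$$
\boldsymbol A_0\supseteq\boldsymbol S_0\supseteq\boldsymbol A_1\supseteq\dots\supseteq\boldsymbol A_k\supseteq\boldsymbol S_k=\boldsymbol C
$$

be the sets computed at lines 4 and 5. Put $r_i=|\boldsymbol A_i\setminus\boldsymbol S_i|$. For $i<k$, the set $\boldsymbol S_i$ strictly contains $\boldsymbol C$ and is bidirected-connected. By ID3, $\boldsymbol A_{i+1}$ is then a proper subset of $\boldsymbol S_i$. Consequently

$$
\sum_{i=0}^k(r_i+1)\le|\boldsymbol A_0|-|\boldsymbol C|+1\le|\boldsymbol A_0|.
$$

Line 4 preserves length. By the second expression in eq. (6), line 7 multiplies length by at most $2r_i+1$.

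For every integer $r\ge0$ we have $(2r+1)^2\le3^{r+1}$. This is checked directly for $r=0,1,2$, and afterwards the left side grows by a factor of at most $49/25$ per step. Hence the total multiplier is at most

$$
\prod_{i=0}^k(2r_i+1)\le3^{|\boldsymbol A_0|/2}.\tag{5}
$$

Fix a topological order of $\boldsymbol V$. The size of $\boldsymbol A_0$ is at most the position of the last node of $\boldsymbol C$, and different components have different last nodes. The total length is therefore at most

$$
\sum_{t=1}^n3^{t/2}<\frac{3^{n/2}}{1-3^{-1/2}}<2.37\cdot3^{n/2}.
$$

For the second bound, start line 3 from the C-component $\boldsymbol T$ of $\mathcal G$ containing $\boldsymbol C$. The first expression in eq. (6) gives $Q[\boldsymbol T]$ with length at most $2|\boldsymbol T|$. Apply eq. (5), now counting positions within $\boldsymbol T$. The components $\boldsymbol C\subseteq\boldsymbol T$ contribute at most $2|\boldsymbol T|\cdot2.37\cdot3^{c/2}$ together. Summing over $\boldsymbol T$ completes the proof. ∎

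The inequality $(2r+1)^2\le3^{r+1}$ is an equality only at $r=1$. Growth is thus fastest when each round divides out one node and sums out one node, as it does for one front door.

**Corollary 2 (The worst case).** For $n\ge2$, consider all identifiable effects in $n$-node ADMGs with finite state spaces. The worst-case shortest formula length and the worst-case condition number both lie between $0.38\cdot3^{n/2}$ and $2.37\cdot3^{n/2}$. When C-components have at most $c$ nodes, the condition number is at most $5n\cdot3^{c/2}$.

*Proof.* The upper bounds follow from Theorem 4 and Lemma 1. For the lower bounds, apply Theorems 2 and 3 with $d=\lfloor(n-2)/2\rfloor$, adding an isolated fair coin if $n$ is odd. Then $2\cdot3^d\ge2\cdot3^{(n-3)/2}>0.38\cdot3^{n/2}$. ∎

The same accounting limits what FDR can save. For the effect of the super-cause, the general procedure is already polynomial.

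**Proposition 2 (FDR queries need two rounds).** If $(\boldsymbol X^*,\boldsymbol Y^*,\boldsymbol M^*)$ satisfies the FDR criterion, Algorithm 1 identifies $p(\boldsymbol y^*\mid do(\boldsymbol x^*))$ in at most two rounds per component. Its output has length at most $4n^2$.

*Proof.* See Appendix B.3. ∎

Finally, the length bounds concern written-out formulas without subtraction. If intermediate kernels may be named and reused, Algorithm 1 has a description of polynomial size. Subtraction and equality indicators together can imitate such reuse.

**Proposition 3 (Necessity of nonnegative tables).** If tables may take negative values, every identifiable effect has a formula of length at most $n$. It can be written with polynomially many symbols, using only equality indicators and explicitly listed tables of polynomial size.

*Proof.* See Appendix B.4. ∎

Neither device improves the distance in Theorem 1 or the condition number in Theorem 3, since these are properties of the effect itself. Table 1 collects the length bounds.

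| Effect | Formula length |
|---|---|
| FDR query, by eq. (1) | $5$ |
| FDR query, by Algorithm 1 | at most $4n^2$ |
| Identifiable, with C-components of size at most $c$ | at most $5n\cdot3^{c/2}$ |
| Any identifiable effect | at most $2.37\cdot3^{n/2}$ |
| Tower on $n$ nodes, shortest possible formula | exactly $\frac23\cdot3^{n/2}$ |

*Table 1: Lengths in the sense of Definition 1.*

## 5 Conclusion

No extension of front-door reducibility can give short sum–product–quotient formulas for all identifiable effects. Nested front doors force length $\Omega(3^{n/2})$ for one binary cause and one binary outcome, even if the formula need only beat a constant guess by a fixed margin. This order is also an upper bound for every ADMG, and it is the worst-case condition number of identification.

Two questions remain. Our extremal models contain very rare states, so their sensitivity may be smaller under quantitative positivity assumptions. We also do not know whether subtraction shortens formulas when equality indicators and other nonconstant tables are forbidden and one formula must serve all state spaces.

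## A Appendix of identification concepts

**Definition 5 (FDR criterion; Mao and Little, 2025).** A triple of disjoint nonempty sets $(\boldsymbol X^*,\boldsymbol Y^*,\boldsymbol M^*)$ satisfies the criterion if the following hold, where $\perp_m$ denotes m-separation.

- **FDR1:** Every directed path from $\boldsymbol X^*$ to $\boldsymbol Y^*$ meets $\boldsymbol M^*$.
- **FDR2:** $\boldsymbol X^*\perp_m\boldsymbol M^*$ in $\mathcal G_{\underline{\boldsymbol X^*}}$.
- **FDR3:** For each $M\in\boldsymbol M^*$, we have $\boldsymbol Y^*\perp_mM\mid\boldsymbol X^*\cup(\boldsymbol M^*\setminus\{M\})$ in $\mathcal G_{\overline{\boldsymbol X^*}\underline M}$.

The graph is then front-door reducible relative to $(X,Y)$ for $X\in\boldsymbol X^*$ and $Y\in\boldsymbol Y^*$, and eq. (1) holds.

The identities below are due to Tian and Pearl (2003). The necessity statement in ID3 is the completeness theorem of Huang and Valtorta (2006) and Shpitser and Pearl (2006).

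**ID1.** If $\boldsymbol A\subseteq\boldsymbol S$ contains all its ancestors in $\mathcal G[\boldsymbol S]$, then $Q[\boldsymbol A]=\sum_{\boldsymbol s\setminus\boldsymbol a}Q[\boldsymbol S]$.

**ID2.** Let $V_1,\dots,V_t$ be a topological order of $\boldsymbol A$. Put $Q_i=\sum_{v_{i+1},\dots,v_t}Q[\boldsymbol A]$, so that $Q_0=1$. For each C-component $\boldsymbol S$ of $\mathcal G[\boldsymbol A]$,

$$
Q[\boldsymbol S]=\prod_{V_i\in\boldsymbol S}\frac{Q_i}{Q_{i-1}}=Q[\boldsymbol A]\prod_{V_i\in\boldsymbol A\setminus\boldsymbol S}\frac{Q_{i-1}}{Q_i}.\tag{6}
$$

The second expression follows from the first by telescoping. The two expressions use at most $2|\boldsymbol S|$ and $2|\boldsymbol A\setminus\boldsymbol S|+1$ copies of $Q[\boldsymbol A]$, respectively.

**ID3.** Let $\boldsymbol D=\mathrm{An}_{\mathcal G[\boldsymbol V\setminus\boldsymbol X]}(\boldsymbol Y)$. Then

$$
p(\boldsymbol y\mid do(\boldsymbol x))=\sum_{\boldsymbol d\setminus\boldsymbol y}\prod_{\boldsymbol C}Q[\boldsymbol C],
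$$

where $\boldsymbol C$ ranges over the C-components of $\mathcal G[\boldsymbol D]$. If the effect is identifiable, no such $\boldsymbol C$ has a strict superset $\boldsymbol S$ for which $\mathcal G[\boldsymbol S]$ is bidirected-connected and $\mathrm{An}_{\mathcal G[\boldsymbol S]}(\boldsymbol C)=\boldsymbol S$.

## B Proofs

### B.1 Proof for Lemma 2: Cube-root lifting

Take a $\lambda^3$-pair for $\mathcal T_d$, with sign $s$ and observational distributions $q,q'$. Write $W,M$ for the two new nodes. All limits are along the given sequence, from which we may discard finitely many terms.

**1. Two copies of the inner model.** Let $\omega$ be the vector of bits read by $Y$, and $\beta$ the vector of the other bits. Keep $\omega$, and replace $\beta$ by independent copies $\beta^0,\beta^1$. Let $R^m$ be the joint state that the old structural functions produce from $(\omega,\beta^m)$. Each $R^m$ has law $q$ under $P$ and law $q'$ under $P'$.

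Every old node other than $Y$ now has the parent $M$, and applies its old function using the bits $(\omega,\beta^M)$. The function of $Y$ is unchanged. Thus the observed value of $\boldsymbol V_d$ is $R^M$, and both values of $\psi$ are preserved.

The node $W$ reads $\omega,\beta^0,\beta^1$. This is allowed because it has a bidirected arc to every old node. From these bits it computes

$$
Z=(Z_0,Z_1)=(s(R^0),s(R^1)).
$$

Let $\varepsilon$ be the larger of $P(\beta\ne0)$ and $P'(\beta\ne0)$. By P2, $\varepsilon\to0$. For a value $m$ and an inner state $r$, let $z^*$ be the pair with $z^*_m=s(r)$ and $z^*_{1-m}=0$. The vector $\beta^{1-m}$ is independent of $R^m$, and $\beta^{1-m}=0$ implies $Z_{1-m}=0$. So under both laws,

$$
\Pr(Z\ne z^*\mid R^m=r)\le\varepsilon.\tag{7}
$$

Choose positive $\alpha\to0$ so slowly that $\varepsilon/\alpha\to0$.

**2. The two new mechanisms.** For each value of its input, a new node has one *default* output, and an integer *exponent* for each other output. Each pair of an input and a non-default output gets a fresh bit, read only by that node. If the exponent is $\gamma$, the bit equals $1$ with probability $\alpha$ under $P$ and $\alpha\lambda^\gamma$ under $P'$. The node returns the first non-default output, in a fixed order, whose bit for the current input is $1$. If there is none, it returns the default. We assign exponent $0$ to the default.

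Under this rule every output has conditional probability $\Omega(\alpha)$. The ratio of its conditional probabilities under $P'$ and $P$ tends to $\lambda^\gamma$.

The five states of $W$ are $0$ and the pairs $(\sigma,m)\in\{-1,1\}\times\{0,1\}$. The node $M$ has input $w$ and exponents $\rho(m\mid w)$, as follows.

- If $w=0$, the default is $0$, and $\rho(1\mid0)=0$.
- If $w=(\sigma,m)$, the default is $1-m$, and $\rho(m\mid w)=-2\sigma$.

The node $W$ has input $z$ and exponents $\kappa(w\mid z)$, as follows.

- If $z=(0,0)$, the default is $0$, and $\kappa((\sigma,m)\mid z)=\sigma$.
- If $z_m=\sigma\ne0$ and $z_{1-m}=0$, the default is $(\sigma,m)$. Every other $w$ has $\kappa(w\mid z)=-3\sigma-\rho(m\mid w)$.
- If both entries of $z$ are nonzero, the default is $0$, and all exponents are $0$.

**3. The observational ratios.** Let $\pi(m\mid w)$ and $k(w\mid z)$ be the resulting conditional probabilities under $P$. The fresh bits are independent of the old ones, so

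$$
\begin{aligned}
p(w,m,r)&=\pi(m\mid w)\,q(r)\sum_zP(Z=z\mid R^m=r)\,k(w\mid z)\\
&=\pi(m\mid w)\,q(r)\,k(w\mid z^*)\,\bigl(1+O(\varepsilon/\alpha)\bigr).
\end{aligned}\tag{8}
$$

The first line shows positivity. The second uses eq. (7) and $k=\Omega(\alpha)$. The same identities hold under $P'$. Hence $p'(w,m,r)/p(w,m,r)\to\lambda^{s^+(w,m,r)}$, where

$$
s^+(w,m,r)=\rho(m\mid w)+3s(r)+\kappa(w\mid z^*).
$$

The possible cases are listed below, with $\sigma=\pm1$.

| $s(r)$ | $w$ | $\rho(m\mid w)$ | $\kappa(w\mid z^*)$ | $s^+$ |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | $0$ |
| $0$ | $(\sigma,m)$ | $-2\sigma$ | $\sigma$ | $-\sigma$ |
| $0$ | $(\sigma,1-m)$ | $0$ | $\sigma$ | $\sigma$ |
| $\sigma$ | $(\sigma,m)$ | $-2\sigma$ | $0$ | $\sigma$ |
| $\sigma$ | any other | $\rho$ | $-3\sigma-\rho$ | $0$ |

Thus $s^+\in\{-1,0,1\}$, which proves P1.

The bits not read by $Y$ are $\beta^0$, $\beta^1$ and the fresh bits. Each has success probability tending to zero. If all are $0$, then $Z=(0,0)$ and $W=0$, so $s^+=0$. This proves P2. ∎

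### B.2 Proof for Theorem 3: Pairwise confounding and condition number

Call a bit *private* if one node reads it, and *shared* if the two ends of a bidirected arc read it. We repeat the construction using only these two kinds of bits. The idea is to write a rare bit as a product of two rare bits, each of which predicts the product well.

By induction on $d$, we construct structural functions, integers $\gamma_b$, and a sequence of positive parameters $a_b\to0$, one for each bit $b$. They define the laws $P_\lambda(b=1)=a_b\lambda^{\gamma_b}$. For each fixed $\lambda>0$, these are valid probabilities far enough along the sequence. We also construct a sign $s$ and a *guess* $g\in\{-1,0,1\}$, which is a function of the private bits. They satisfy:

- **Q1:** For each fixed $\lambda>0$, the distribution $p_\lambda$ is positive and $p_\lambda(\boldsymbol v)/p_1(\boldsymbol v)\to\lambda^{s(\boldsymbol v)}$ for every $\boldsymbol v$.
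- **Q2:** $P_1(g\ne s(\boldsymbol v)\mid\boldsymbol V_d=\boldsymbol v)\to0$ for every $\boldsymbol v$. Moreover, $g=0$ whenever all private bits of nodes other than $Y$ are $0$.
- **Q3:** $\psi(p_\lambda)=\lambda^{2\cdot3^d}\psi(p_1)$.

**1. Base case.** Use the structural functions and sign from the proof of Theorem 1. Give all three bits the parameter $a\to0$, with exponents $(-1,2,0)$. All bits are private, so we may take $g=s(X,Y)$. Then Q1–Q3 hold.

**2. Splitting the bits.** For the induction step, multiply all old exponents by three. Duplicate the bits not read by $Y$, and define $R^0,R^1$ and the functions of the old nodes as in B.1.

Next replace each private bit $b$, including those of $Y$, by a product $b'b''$ of independent bits with

$$
P_\lambda(b'=1)=\sqrt{a_b}\,\lambda^{\gamma_b},\qquad P_\lambda(b''=1)=\sqrt{a_b},
$$

where $\gamma_b$ is the tripled exponent. The bit $b'$ stays private, and $b''$ is shared with $W$. The products have the same joint law as the bits they replace. Hence each $R^m$ has the old observational law with parameter $\lambda^3$, and Q3 holds at level $d+1$.

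Let $Z_m$ be the old guess for copy $m$, evaluated on the bits $b''$. Let $Z'_m$ be the same guess evaluated on the bits $b'$. Then $W$ can compute $Z=(Z_0,Z_1)$, while $Z'=(Z'_0,Z'_1)$ depends only on private bits.

Fix $m$ and $r$, define $z^*$ as in B.1, and let $\mathcal E$ be the event $Z=Z'=z^*$. We claim that $P_1(\mathcal E\mid R^m=r)\to1$. This follows from three facts.

- Condition on all products and all old shared bits, which together determine $R^m$. If $b=1$, then $b'=b''=1$. If $b=0$, then $b'=b''=0$ except with probability at most $2\sqrt{a_b}/(1-a_b)$. So $Z$ and $Z'$ agree with the guesses evaluated on the products, with probability tending to one.
- By Q2, the guess for copy $m$, evaluated on the products, equals $s(r)$ with conditional probability tending to one.
- In copy $1-m$, the products belonging to nodes other than $Y$ are independent of $R^m$. They all vanish with probability tending to one, and then the guess for that copy is $0$ by Q2.

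Let $\varepsilon=\max_{m,r}P_1(\mathcal E^c\mid R^m=r)$, so that $\varepsilon\to0$. For fixed $\lambda$, the likelihood ratio $P_\lambda/P_1$ on bit configurations stays bounded away from zero and infinity. The same conditional probabilities are therefore $O(\varepsilon)$ under $P_\lambda$.

**3. The new level.** Choose positive $\alpha\to0$ with $\varepsilon/\alpha\to0$. Generate $W$ from $Z$, and $M$ from $W$, exactly as in B.1. The fresh bits are private, and $\alpha$ does not depend on $\lambda$. Eq. (8) holds under every $P_\lambda$, which gives Q1 with the sign $s^+$.

The table in B.1 has the form $s^+(w,m,r)=h(w,m,s(r))$, with $h(0,\cdot,\cdot)=0$. Run the two new mechanisms on $Z'$ instead of $Z$, using the same fresh bits, and call the results $W',M'$. Define the new guess by

$$
g^+=h(W',M',Z'_{M'}).
$$

It is a function of private bits. Given the observed state $(w,m,r)$, it is correct on $\mathcal E$. The bits of $M$ are independent of everything else, so

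$$
P_1(\mathcal E^c\mid W=w,M=m,R^m=r)\le\frac{\varepsilon}{\min_zk(w\mid z)}=O(\varepsilon/\alpha)\to0.
$$

If all private bits of nodes other than $Y$ are $0$, then $Z'=(0,0)$, $W'=0$ and $g^+=0$. This proves Q2 and completes the induction.

**4. Consequences.** Suppose that $F$ has length $\ell$ and approximates $\psi$ within a factor $K$ in these models. For every $\lambda>1$, Lemma 1, Q1 and Q3 give $\lambda^{2\cdot3^d}\le K^2\lambda^\ell$. Letting $\lambda\to\infty$ yields $\ell\ge2\cdot3^d$.

Each ratio $p_\lambda(\boldsymbol v)/p_1(\boldsymbol v)$ is a Laurent polynomial in $\lambda$ whose degree is bounded along the sequence. By interpolation, the pointwise convergence in Q1 implies convergence of the coefficients. Hence

$$
\partial_\lambda\log p_\lambda(\boldsymbol v)\big|_{\lambda=1}\to s(\boldsymbol v)\in\{-1,0,1\},\qquad\partial_\lambda\log\psi(p_\lambda)\big|_{\lambda=1}=2\cdot3^d.
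$$

The condition number is therefore at least $2\cdot3^d$. Proposition 1 and Lemma 1 give the reverse inequality for all models. ∎

### B.3 Proof for Proposition 2: FDR queries need two rounds

Define three sets, allowing paths of length zero:

- $\boldsymbol H$, the nodes with a directed path to $\boldsymbol M^*$ that avoids $\boldsymbol X^*$;
- $\boldsymbol E$, the nodes with a directed path to $\boldsymbol Y^*$ that avoids $\boldsymbol M^*$;
- $\boldsymbol B=\mathrm{An}_{\mathcal G}(\boldsymbol X^*)$.

Let $\boldsymbol D$ be the set from line 1 for this query. By FDR1, $\boldsymbol E$ avoids $\boldsymbol X^*$, so $\boldsymbol E\subseteq\boldsymbol D$. Following a directed path to $\boldsymbol Y^*$ also shows that

$$
\boldsymbol D\subseteq\boldsymbol H\cup\boldsymbol E,\qquad\mathrm{An}_{\mathcal G}(\boldsymbol Y^*)\subseteq\boldsymbol H\cup\boldsymbol B\cup\boldsymbol E.
$$

We claim that $\boldsymbol H$ neither meets $\boldsymbol B\cup\boldsymbol E$ nor has a bidirected arc to it. For $\boldsymbol B$, such a node or arc would give a collider-free path between $\boldsymbol M^*$ and $\boldsymbol X^*$ in $\mathcal G_{\underline{\boldsymbol X^*}}$, contrary to FDR2.

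For $\boldsymbol E$, follow the directed path from the node of $\boldsymbol H$ up to its first node $M\in\boldsymbol M^*$. We obtain a collider-free path between $M$ and $\boldsymbol Y^*$ that has an arrowhead at $M$ and avoids $\boldsymbol X^*\cup(\boldsymbol M^*\setminus\{M\})$. This contradicts FDR3.

Now fix $\boldsymbol C$ and use the notation of Theorem 4. If $\boldsymbol S_0=\boldsymbol C$, one round suffices. Otherwise, $\boldsymbol S_0$ is a bidirected-connected subset of $\mathrm{An}_{\mathcal G}(\boldsymbol Y^*)$, so there are two cases.

- If $\boldsymbol S_0\subseteq\boldsymbol H$, then it avoids $\boldsymbol X^*$. Hence $\boldsymbol A_1\subseteq\boldsymbol D$.
- If $\boldsymbol S_0\subseteq\boldsymbol B\cup\boldsymbol E$, then it avoids $\boldsymbol M^*$, and $\boldsymbol C\subseteq\boldsymbol D\setminus\boldsymbol H\subseteq\boldsymbol E$. Hence $\boldsymbol A_1\subseteq\boldsymbol E\subseteq\boldsymbol D$.

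In both cases $\boldsymbol S_1=\boldsymbol C$, because $\boldsymbol C$ is a C-component of $\mathcal G[\boldsymbol D]$. The first expression in eq. (6) bounds the length of $F_{\boldsymbol C}$ by $2n\cdot2|\boldsymbol C|$. These bounds sum to at most $4n^2$. ∎

### B.4 Proof for Proposition 3: Necessity of nonnegative tables

We use a bound index to avoid repeating a subformula, as Stockmeyer and Meyer (1973) do with quantifiers. It suffices to perform line 7 of Algorithm 1 with one copy of $Q[\boldsymbol A]$ and polynomially many additional symbols.

Introduce an auxiliary index $i\in\{0,\dots,t\}$. The whole vector $(Q_i)$ of ID2 is given by

$$
Q_i=\sum_{v'_1,\dots,v'_t}\Bigl(\sum_{j=0}^t[i=j]\prod_{h\le j}[v'_h=v_h]\Bigr)Q[\boldsymbol A](v'_1,\dots,v'_t),
$$

where the expression in parentheses is written out in $O(n^2)$ symbols. This uses one copy of $Q[\boldsymbol A]$.

Two operations on an indexed vector need only one copy of its formula. One is an affine map, written with signed tables and a summation. The other is the inversion of all entries. Affine maps can in particular duplicate entries. For $x>0$ we have

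$$
x=(x^{-1})^{-1},\qquad x=\bigl(1-(x^{-1}+1)^{-1}\bigr)^{-1}-1,
$$

and, by a special case of Hua's identity,

$$
f(x):=x^2+x=\bigl(x^{-1}-(x+1)^{-1}\bigr)^{-1}.
$$

Every quantity inverted here is positive.

By the second identity, three inversion layers can preserve any chosen entries while inverting the others. Since $xy=\frac12\bigl(f(x+y)-f(x)-f(y)\bigr)$, two inversion layers can multiply two entries while preserving the rest. The product in eq. (6) therefore takes $O(n)$ layers, each of width $O(n)$.

Each $F_{\boldsymbol C}$ now contains one marginal. There are at most $n$ components, with at most $n$ rounds each, so the total number of symbols is polynomial in $n$. ∎
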